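# Multiple instance learning via approximate margin maximization: an algorithm and conditionally matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kundakcioglu, Seref and Pardalos proved that margin maximization for multiple instance data is NP-hard. We study how much time is needed to approximate the margin. Suppose that the patterns lie in a unit ball, positive bags have at most $k$ patterns, and the optimal margin is $\gamma>0$. We give a branch and bound algorithm that finds a margin greater than $\rho\gamma$ in time $k^{(1+o(1))E}$ times a polynomial, as $\gamma\to0$ with $\rho$ fixed or $\rho\to1$ with $\gamma<1$ fixed. The exponent $E$ is explicit, and for $\gamma\le1/2$ it is

$$E=\frac{1}{2\gamma^2\rho^2}\Big(\frac{\rho}{1-\rho}+\ln(1-\rho)\Big).$$

For every $\delta>0$ and every sufficiently large fixed $k$, time $k^{(1-\delta)E}$ would give an exponential improvement over exhaustive search for polynomial-size CNF formulas of unrestricted width. For bags of size two, time $2^{o(E)}$ would imply FPT = W[1]. Both lower bounds hold with a single negative pattern, and with either $\rho$ or $\gamma$ fixed.

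*Keywords:* Multiple instance learning; Support vector machines; Branch and bound; Hardness of approximation; Parameterized complexity

## 1. Introduction

In multiple instance learning (MIL), labels are attached to bags of patterns. A positive label says that the bag has a positive member without saying which, and a negative label says that it has none. The model arose in drug activity prediction [6], where a bag collects the conformations of a molecule. Support vector machines are extended to this setting in [1]. Training then involves choosing one pattern from each positive bag so that the chosen patterns are separated from all negative patterns by the widest margin.

The complexity of this choice is studied by Kundakcioglu, Seref and Pardalos [14]. They show that its decision version is NP-complete for bags of size two and strongly NP-complete for bags of size three. They also give a branch and bound algorithm, which they evaluate experimentally. NP-completeness of finding any consistent halfspace is shown in [7].

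For bags of size two, more follows from work on other problems. The bag $\{(\mathbf x,1,\mathbf 0,0),(\mathbf 0,0,\mathbf x,1)\}$ turns learning a union of two halfspaces into MIL, so consistency is NP-hard by [3]. The furthest hyperplane problem is the case of bags $\{\mathbf x,-\mathbf x\}$ with the origin as the negative pattern. It is shown in [12] to have no approximation scheme unless P = NP, and no $n^{O(1/\gamma^{2-\varepsilon})}$ algorithm unless satisfiability has subexponential algorithms. Related lower bounds for polyhedra with a margin appear in [10].

On the algorithmic side, a margin within a factor $1-\varepsilon$ of the optimum is determined by a coreset of $O(1/(\varepsilon\gamma^2))$ patterns [9,11]. Guessing the hidden choices while a coreset grows is a technique from clustering [2]. Together these ideas lead to time $k^{O(1/(\varepsilon\gamma^2))}$ for MIL, and we do not claim this order of growth as new.

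This paper identifies the leading term of the exponent and gives reductions that match it. For $0<\gamma\le1$ and $0\le\rho<1$, let

$$E(\gamma,\rho)=\frac{\kappa(\gamma)\,\Phi(\rho)}{\gamma^2},\qquad 
\Phi(\rho)=\int_0^1\frac{y\,dy}{2(1-\rho y)^2},\qquad 
\kappa(\gamma)=\begin{cases}1,&\gamma\le\frac12,\\ 4\gamma(1-\gamma),&\gamma>\frac12.\end{cases}\tag{1}$$

We prove that $E+O(1/(\gamma\sqrt{1-\rho}))$ selections from the bags suffice to exceed $\rho$ times the optimal margin (Theorem 4.2). Conversely, for large $k$, the same approximation problem can encode a constraint satisfaction problem with about $k^{(1-\delta)E}$ assignments (Theorem 2.4). For bags of size two, it can encode one with $2^{\Omega(E)}$ assignments (Theorem 2.2). These three theorems are unconditional.

Turning reductions into time bounds requires assumptions. Preprints from late 2026 refute the Exponential Time Hypothesis by subexponential algorithms for formulas of fixed clause width (see [15]). We therefore use neither that hypothesis nor its strong form for fixed width. Our reductions accept growing domains, and the second also accepts growing arity. This lets us use two assumptions that, to our knowledge, remain open:

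- FPT ≠ W[1], which is also used as a basis for running time bounds in [16].
- *CNF-SETH*: for every $\varepsilon>0$ there is a $C$ such that satisfiability of CNF formulas with $\nu$ variables and at most $\nu^C$ clauses of unrestricted width cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.

Under the first, the exponent cannot be reduced to $o(E)$ for any $k\ge2$. Under the second, the leading constant in (1) is optimal in the limit of large $k$.

Section 2 formulates the problem and proves the hardness results. Section 3 describes the algorithm, and Section 4 bounds its running time. Section 5 states what remains open.

## 2. Approximate margin maximization for multiple instance data

We first express the margin without the bias term, and then give the two reductions. All algorithms are deterministic, "poly" denotes a polynomial in the input length, and $\log$ is to base 2.

### 2.1. Problem formulation

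The data are $n$ rational patterns. They form positive bags $\mathbf X_j$, $j\in J^+$, each with at most $k$ patterns ($k\ge2$), and negative bags whose union is $\mathbf X^-$. All of these sets are nonempty. The maximum margin problem is

$$\min_{\psi,b}\ \tfrac12\|\psi\|^2\quad\text{s.t.}\quad \max_{\mathbf x\in\mathbf X_j}\langle\psi,\mathbf x\rangle+b\ge1\ \ (j\in J^+),\qquad \langle\psi,\mathbf z\rangle+b\le-1\ \ (\mathbf z\in\mathbf X^-).\tag{2}$$

We call $\langle\psi,\mathbf x\rangle$ the *score* of $\mathbf x$. Define

$$g(\psi)=\min_{j\in J^+}\max_{\mathbf x\in\mathbf X_j}\langle\psi,\mathbf x\rangle,\qquad h(\psi)=\max_{\mathbf z\in\mathbf X^-}\langle\psi,\mathbf z\rangle,\qquad \mu(\psi)=\frac{g(\psi)-h(\psi)}{2\|\psi\|},$$

with $\mu(0)=0$. Thus $\mu(\psi)$ is the geometric margin of $\psi$ with its best bias. Let $\mu^*=\max_\psi\mu(\psi)\ge0$. Problem (2) is feasible exactly when $\mu^*>0$, and its value is then $1/(2\mu^{*2})$. Translating the data does not change $\mu$.

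Expanding (1) gives $\Phi(\rho)=\frac12\sum_{i\ge0}\frac{i+1}{i+2}\rho^i$. Hence

$$\frac1{4(1-\rho)}\le\Phi(\rho)\le\frac1{2(1-\rho)},\qquad \lim_{\rho\to1}(1-\rho^2)\Phi(\rho)=1,\qquad E\le\frac{\kappa(\gamma)}{\gamma^2(1-\rho^2)}.\tag{3}$$

### 2.2. Complexity of the problem

The decision problem MILD of [14] compares the value of (2) with a threshold. Equivalently, it asks whether $\mu^*\ge\gamma$ for a specified $\gamma$. We study the following relaxation.

**Gap-MILD problem.** The input consists of multiple instance data contained in some ball of radius 1, and rationals $0<\gamma<1$ and $0\le\rho<1$. Answer YES if $\mu^*\ge\gamma$, and NO if $\mu^*\le\rho\gamma$.

An algorithm that finds $\psi$ with $\mu(\psi)>\rho\mu^*$ on separable data decides Gap-MILD: run it for the time allowed at margin $\gamma$ and test its output. So lower bounds for Gap-MILD apply to approximation algorithms. The case $\rho=0$ corresponds to finding any consistent hyperplane.

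We consider two *regimes*. In the first, $\rho$ is an arbitrary fixed rational in $[0,1)$. In the second, $\gamma$ is an arbitrary fixed rational in $(0,1)$. Setting the free parameter to $\gamma=1/i$ or $\rho=1-1/i$ makes $E$ asymptotic to a constant times $i^2$ or $i$, respectively. Therefore, in either regime, given a target $Z\to\infty$, we can choose the free parameter in time polynomial in $Z$ so that

$$Z\le E\le(1+o(1))Z.\tag{4}$$

Both reductions start from the following problem.

**Constraint satisfaction problem (CSP).** There are $m$ variables over a domain of size $Q\ge2$, with $m$ and $Q$ given in unary. There is also a nonempty list of forbidden tuples. A forbidden tuple $(U_i)_{i\in I}$ prescribes values for a nonempty set $I$ of at most $s$ variables, and $s$ is called the arity. Is there an assignment that extends none of the forbidden tuples?

Call data *centered* if all patterns have norm at most 1 and the origin is the only negative pattern. Our reductions produce centered data, and the next lemma moves the resulting gap to the required position.

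**Lemma 2.1.** *Let $0<\gamma<1$ and $0\le\sigma\le\rho<1$ be rational, and let $N$ be a positive integer with*

$$N\le\frac{\kappa(\gamma)(1-\sigma^2)}{\gamma^2(1-\rho^2)}.\tag{5}$$

*Centered data can be transformed in polynomial time into a Gap-MILD instance with parameters $\gamma,\rho$, the same bag sizes, and one negative pattern. The result is a YES instance if the original margin is at least $1/\sqrt N$, and a NO instance if it is at most $\sigma/\sqrt N$.*

**Proof.** Put $\alpha=N\gamma^2(1-\rho^2)/(1-\sigma^2)$ and $\eta=\gamma^2-\alpha/N$. Then $0<\alpha\le\kappa(\gamma)$ and $0\le\eta\le\gamma^2$. Map each pattern $\mathbf x$ of a positive bag to $(\sqrt\alpha\,\mathbf x,0)$, and place the negative pattern at $(\mathbf 0,-2\sqrt\eta)$.

A unit vector $(\psi,\tau)$ has margin $\sqrt\alpha\,g(\psi)/2+\sqrt\eta\,\tau$ on the new data. By the Cauchy–Schwarz inequality, the square of the new optimal margin is at most $\alpha\mu^{*2}+\eta$, with equality when $\mu^*>0$. The two implications follow from

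$$\alpha/N+\eta=\gamma^2,\qquad \sigma^2\alpha/N+\eta=\rho^2\gamma^2.$$

If $\gamma\le1/2$, the new patterns lie in the unit ball about the origin. Otherwise they lie in the unit ball about $(\mathbf 0,1-2\gamma)$, since $\alpha+(2\gamma-1)^2\le1$ and $|2\sqrt\eta-(2\gamma-1)|\le1$.

It remains to remove the square roots. Write a nonnegative rational as $a/b=ab/b^2$ and expand $ab$ in binary. Each power of two is a square or a sum of two equal squares. This gives, in polynomial time, rational vectors $\mathbf v,\mathbf v'$ with $\|\mathbf v\|^2=\alpha$ and $\|\mathbf v'\|^2=\eta$. The patterns $(\mathbf x\otimes\mathbf v,\mathbf 0)$ and $(\mathbf 0,-2\mathbf v')$ form an isometric copy of the data above, so they have the same optimal margin. □

We will repeatedly use the following *averaging fact*. Let $\mathbf c_1,\dots,\mathbf c_L$ be orthogonal vectors of equal norm. Then $\mathbf c_j-\frac1L\sum_l\mathbf c_l$ has squared norm $(1-1/L)\|\mathbf c_j\|^2$. Its score under $\psi$ is nonpositive whenever $j$ minimizes $\langle\psi,\mathbf c_j\rangle$.

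**Theorem 2.2.** *There is a polynomial time algorithm that takes a CSP of arity 2 and rationals $0<\gamma<1$, $0\le\rho<1$ with*

$$2^{11}m\lceil\log Q\rceil\le E(\gamma,\rho),$$

*and outputs an equivalent Gap-MILD instance with parameters $\gamma,\rho$, positive bags of size two, and one negative pattern.*

**Proof.** Let $M=8\lceil\log Q\rceil$. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}\le1/Q$ of $\{\pm1\}^M$. Greedy selection therefore gives $Q$ words at pairwise distance at least $M/4$. Identify them with the domain. A word of $\{\pm1\}^M$ *decodes* to its nearest domain word, with ties broken by a fixed rule. It is at distance at least $M/8$ from every other domain word.

Use orthonormal vectors $\mathbf e_v$, $v\in[m]\times[M]$, and let the origin be the negative pattern. For a forbidden tuple $(U_i)_{i\in I}$, put $V=I\times[M]$. For every $u\in\{\pm1\}^V$ whose row $i$ decodes to $U_i$ for all $i\in I$, and every $v\in V$, add the positive bag

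$$\Big\{-u_v\mathbf e_v,\quad u_v\mathbf e_v-\frac1{|V|}\sum_{v'\in V}u_{v'}\mathbf e_{v'}\Big\}.\tag{6}$$

The data are centered. They have polynomial size, because $2^{2M}\le(2Q)^{16}$.

Suppose the CSP has a solution, and let $\psi\in\{\pm1\}^{mM}$ list its words. Consider a bag (6). If $\psi_v\ne u_v$, the first pattern has score 1. If $\psi_v=u_v$, the score of the second is twice the fraction of $V$ on which $\psi$ and $u$ differ. Some row $i\in I$ of $\psi$ is not $U_i$, so this score is at least $2(M/8)/(2M)=1/8$. Hence $\mu^*\ge1/\sqrt N$ with $N=256mM$.

Suppose the CSP has no solution, and let $\psi$ be arbitrary. Take the signs of its coordinates, with $\operatorname{sign}0=1$, and decode each row. The resulting assignment extends some forbidden tuple. For this tuple, let $u$ be the sign vector on $V$, and let $v\in V$ minimize $|\psi_v|$. Both patterns in (6) have nonpositive score. Hence $\mu^*=0$.

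Since $N\le E$, (3) shows that Lemma 2.1 applies with $\sigma=0$. □

Below, $2^{o(E)}$ has its usual effective meaning: at most $2^{E/\iota(\lceil E\rceil)}$ for some computable, nondecreasing, unbounded function $\iota\ge1$.

**Corollary 2.3.** *Consider data in a unit ball with positive bags of size two and one negative pattern.*

(a) *For every fixed rational $\gamma\in(0,1)$, deciding whether $\mu^*\ge\gamma$ is strongly NP-complete.*

(b) *In either regime, Gap-MILD cannot be decided in time $2^{o(E)}\,\mathrm{poly}$ unless FPT = W[1].*

**Proof.** Asking for a clique of size $m\ge2$ in a graph with $Q$ vertices is a CSP of arity 2: forbid any two variables from taking equal or nonadjacent values. This problem is NP-complete, and it is W[1]-complete with parameter $m$ [8]. Put $Z=2^{11}m\lceil\log Q\rceil$, choose the free parameter by (4), and apply Theorem 2.2.

All numerators and denominators produced are polynomially bounded, which gives the hardness in (a). For membership in NP, guess one pattern per positive bag and solve the resulting convex quadratic program. Rational convex quadratic programs can be solved exactly in polynomial time [13].

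For (b), we use the standard observation that time $2^{o(m\log Q)}$ is fixed-parameter time (see [4]). If $\iota(Z)\ge m$, the assumed algorithm takes time $2^{O(Z/m)}\,\mathrm{poly}$, which is polynomial with degree independent of $m$. Otherwise $Z$, and hence the whole instance, is bounded by a computable function of $m$. □

Theorem 2.2 loses a constant factor in the exponent. Our main theorem makes this loss arbitrarily small for larger bags.

**Theorem 2.4.** *For every $\delta\in(0,1)$ there are constants $k_0$ and $c$ such that the following holds for each fixed $k\ge k_0$. Given a CSP of arity $s$ and rationals $0<\gamma<1$, $0\le\rho<1$ with*

$$m\,(\log_kQ+cs^2)\le(1-\delta)\,E(\gamma,\rho),\tag{7}$$

*one can construct an equivalent Gap-MILD instance with parameters $\gamma,\rho$, positive bags of size at most $k$, and one negative pattern. The construction takes time polynomial in the input length and $2^{s^2}$.*

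**Proof.** We encode an assignment as a sequence of choices from an alphabet of size $k^{1-o(1)}$, grouped into blocks. Later choices in a block receive smaller weights, and so use less of the norm of $\psi$. The score that they lack is supplied by the earlier choices in one block, called the pilot. Every block is tried as the pilot, so a hyperplane cannot gain by distributing its norm unevenly.

*Step 1: weights.* Fix a rational $0<\theta\le\delta/7$. By (3), there is a rational $\rho_0\in(0,1)$ with $(1-\rho_0^2)\Phi(\rho_0)\ge1-\theta$. Put $\lambda=1-\rho_0$ and $\sigma=\min\{\rho,\rho_0\}$. Fix an integer $r\ge4/(\theta\lambda)^2$ so large that

$$r^2\Big(1+\frac2{\lambda r}\Big)^{-2}-1\ge(1-\theta)(r+1)^2,$$

and let $c=r^2/\lambda^2$. The constants $\theta,\rho_0,\lambda,r,c$ depend only on $\delta$.

Starting from $r_0=0$, and for as long as $r_{t-1}\le r$, define

$$\beta_t=1-\frac{\sigma\lfloor r_{t-1}\rfloor}{r},\qquad r_t=\sqrt{r_{t-1}^2+\beta_t^2}.$$

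Each $\beta_t$ is a rational in $[\lambda,1]$. Let $T$ be the last index with $r_T\le r$. Then $T\le c$.

If $r_{t-1}\le y\le\min\{r_t,r\}$, then $\lfloor r_{t-1}\rfloor\ge y-2$, and so $\beta_t\le(1-\sigma y/r)(1+2/(\lambda r))$. Therefore

$$T+1=\sum_{t=1}^{T+1}\int_{r_{t-1}}^{r_t}\frac{2y\,dy}{\beta_t^2}\ge\Big(1+\frac2{\lambda r}\Big)^{-2}\int_0^r\frac{2y\,dy}{(1-\sigma y/r)^2}.$$

The last integral equals $4\Phi(\sigma)r^2$. Since $4\Phi(\sigma)\ge1$, the choice of $r$ gives

$$T\ge4(1-\theta)\Phi(\sigma)(r+1)^2\ge r^2/2.\tag{8}$$

*Step 2: codes.* Let $C_0=\lceil(2c+3)r^c\rceil$ and $q=\lfloor k/C_0\rfloor$. Choose $k_0$ so that $k\ge k_0$ implies $q>r$, $q\ge2^{2/\theta}$ and $\log_kq\ge1-\theta$.

We use a standard concatenation of two greedy (Gilbert–Varshamov) codes. Over an alphabet of size $W\ge2^{1/\theta}$, a Hamming ball of radius $\theta L$ in length $L$ has at most $2^LW^{\theta L}\le W^{2\theta L}$ words. Greedy selection thus gives at least $W^{(1-2\theta)L}$ words at pairwise distance at least $\theta L$.

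Let $\mathcal C\subseteq[q]^T$ be such a code. Note that $|\mathcal C|\ge\sqrt q\ge2^{1/\theta}$. Let $M$ be the least integer with $M\ge s^2$ and $q^{(1-2\theta)^2TM}\ge Q$. Then

$$(1-2\theta)^2\,TM\log_kq\le\log_kQ+cs^2.\tag{9}$$

Greedy selection over the alphabet $\mathcal C$ gives $Q$ words of $\mathcal C^M$ at pairwise distance at least $\theta M$. Identify them with the domain. A word of $\mathcal C^M$ decodes to its nearest domain word, with ties broken by a fixed rule. It is at distance at least $\theta M/2$ from every other domain word.

A *block* is a pair $B=(i,j)\in[m]\times[M]$. Use orthonormal vectors $\mathbf e_{B,t,a}$, where $t\in[T]$ and $a\in[q]$. For a word $p$ over $[q]$ of length at most $T$, and for $u\in\mathcal C^M$, put

$$\mathbf c_B(p)=\sum_{t\le|p|}\beta_t\,\mathbf e_{B,t,p_t},\qquad \mathbf d_i(u)=\sum_{j=1}^M\mathbf c_{(i,j)}(u_j).$$

Then $\|\mathbf c_B(p)\|=r_{|p|}$ and $\|\mathbf d_i(u)\|=r_T\sqrt M$. For distinct $w,w'\in\mathcal C$, (8) and the choice of $r$ give

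$$\langle\mathbf c_B(w),\mathbf c_B(w')\rangle\le r_T^2-\theta T\lambda^2\le r_T^2-2r/\theta.\tag{10}$$

*Step 3: bags.* The origin is the negative pattern. There is one positive bag for every choice of the following:

- a forbidden tuple $(U_i)_{i\in I}$ and an index $i^*\in I$;
- a word $u\in\mathcal C^M$ that decodes to $U_{i^*}$, and a block $B=(i^*,j^*)$;
- a pilot block $P\in[m]\times[M]$, possibly equal to $B$;
- a list $\Lambda_{B',t}\subset[q]$ of $r$ symbols for each $B'\in\{B,P\}$ and $t\in[T]$.

The bag consists of four kinds of patterns.

(i) For all $B'\in\{B,P\}$, $t\in[T]$, $p\in\Lambda_{P,1}\times\dots\times\Lambda_{P,t-1}$ and $a\in[q]\setminus\Lambda_{B',t}$, it contains

$$\frac{1-\beta_t}{r_{t-1}^2}\,\mathbf c_P(p)+\mathbf e_{B',t,a}-\frac1r\sum_{a'\in\Lambda_{B',t}}\mathbf e_{B',t,a'}.$$

For $t=1$ we have $\beta_1=1$, and the first term is omitted.

(ii) For every $w\in\mathcal C\cap\prod_t\Lambda_{B,t}$ with $w\ne u_{j^*}$, it contains $\dfrac1{2r}\big(\mathbf c_B(w)-\mathbf c_B(u_{j^*})\big)$.

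(iii) It contains $\dfrac1r\Big(\mathbf c_B(u_{j^*})-\dfrac1M\mathbf d_{i^*}(u)\Big)$.

(iv) It contains $\dfrac s{rM}\Big(\mathbf d_{i^*}(U_{i^*})-\dfrac1{|I|}\sum_{i\in I}\mathbf d_i(U_i)\Big)$.

The bag has at most $2Tr^{T-1}q+r^T+2\le C_0q\le k$ patterns. By (9) and $(1-2\theta)^2>1/2$, we have $|\mathcal C|^M\le(Qk^{cs^2})^2$. The number of choices of lists is bounded in terms of $k$ and $\delta$. Hence the codes and the bags can be constructed in the stated time.

The three terms in (i) are orthogonal, and the first has norm $(1-\beta_t)/r_{t-1}\le\sigma/r$. So a pattern of type (i) has squared norm at most $r^{-2}+1+r^{-1}\le(1+1/r)^2$. Patterns of type (ii) have norm at most 1. So do those of types (iii) and (iv), by the averaging fact and $M\ge s^2$.

Multiplying all patterns by $r/(r+1)$ therefore gives centered data. In the next two steps, scores refer to the patterns before this scaling and $\mu^*$ refers to the scaled data. Put $N=4(r+1)^2mM$.

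*Step 4: a solution gives $\mu^*\ge1/\sqrt N$.* Let $(A_1,\dots,A_m)$ solve the CSP. For a block $B'=(i,j)$, write $A_{B'}\in\mathcal C$ for the $j$-th symbol of $A_i$. Set $\psi=\sum_i\mathbf d_i(A_i)$, so that $\|\psi\|\le r\sqrt{mM}$. Fix a bag, and take the first of the following cases that applies.

1. The $t$-th symbol of $A_{B'}$ lies outside $\Lambda_{B',t}$ for some $t$ and some $B'\in\{B,P\}$. Choose such a pair with $t$ least. Let $a$ be that symbol, and let $p$ be the prefix of $A_P$ of length $t-1$. By minimality of $t$, the corresponding pattern (i) is in the bag. Its score is $(1-\beta_t)+\beta_t-0=1$.

2. $A_B\ne u_{j^*}$. Since case 1 fails, the bag contains pattern (ii) with $w=A_B$. By (10), its score is at least $1/\theta$.

3. $A_{i^*}\ne U_{i^*}$. Then $A_{i^*}$ and $u$ differ in at least $\theta M/2$ places, while they agree at $j^*$. By (10), pattern (iii) has score at least $\frac1r\cdot\frac\theta2\cdot\frac{2r}\theta=1$.

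4. $A_{i^*}=U_{i^*}$. The solution avoids the forbidden tuple, so $A_i\ne U_i$ for some $i\in I$. These two words differ in at least $\theta M$ places. By (10), pattern (iv) has score at least $\frac s{rM}\cdot\frac1s\cdot\theta M\cdot\frac{2r}\theta=2$.

Every bag thus has a pattern of score at least 1. After scaling,

$$\mu^*\ge\frac r{r+1}\cdot\frac1{2r\sqrt{mM}}=\frac1{\sqrt N}.$$

*Step 5: without a solution, $\mu^*\le\sigma/\sqrt N$.* Let $\psi\ne0$ be arbitrary. For each block $(i,j)$, choose $u^i_j\in\mathcal C$ to maximize $\langle\psi,\mathbf c_{(i,j)}(\cdot)\rangle$. Decode $u^i=(u^i_1,\dots,u^i_M)$ to $U_i$. The assignment $(U_1,\dots,U_m)$ extends some forbidden tuple, say on the set $I$. Select a bag for this tuple as follows:

- $i^*\in I$ minimizes $\langle\psi,\mathbf d_i(U_i)\rangle$, and $u=u^{i^*}$;
- $j^*$ minimizes $\langle\psi,\mathbf c_{(i^*,j)}(u_j)\rangle$;
- $P$ is a block on which the restriction $\psi_P$ has least norm, so $\|\psi_P\|\le\|\psi\|/\sqrt{mM}$;
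- each $\Lambda_{B',t}$ consists of $r$ symbols $a$ with the largest values of $\langle\psi,\mathbf e_{B',t,a}\rangle$.

Patterns (ii) have nonpositive score by the choice of $u_{j^*}$. Patterns (iii) and (iv) have nonpositive score by the averaging fact. In (i), the last two terms together contribute at most 0, and the first contributes at most $(\sigma/r)\|\psi_P\|$. After scaling, the margin of $\psi$ is therefore at most

$$\frac r{r+1}\cdot\frac{\sigma}{2r\sqrt{mM}}=\frac\sigma{\sqrt N}.$$

*Step 6: positioning the gap.* Combining (8), $\log_kq\ge1-\theta$, (9) and (7) gives

$$(1-2\theta)^2(1-\theta)^2\,\Phi(\sigma)N\le m(\log_kQ+cs^2)\le(1-\delta)E.$$

Since $(1-2\theta)^2(1-\theta)^3\ge1-7\theta\ge1-\delta$, it follows that $N\le(1-\theta)E/\Phi(\sigma)$.

If $\sigma=\rho$, then $N\le\kappa(\gamma)/\gamma^2$, which is (5). If $\sigma=\rho_0$, then $N\le(1-\sigma^2)E$ by the choice of $\rho_0$, and (3) gives (5). Lemma 2.1 completes the construction. □

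**Corollary 2.5.** *For every $\delta\in(0,1)$ there is a $k_1$ with the following property. Suppose that for some fixed $k\ge k_1$, in either regime, Gap-MILD with positive bags of size at most $k$ and one negative pattern can be decided in time $k^{(1-\delta)E}\,\mathrm{poly}$. Then satisfiability of CNF formulas with $\nu$ variables and at most $2^{\nu^{1/5}}$ clauses of unrestricted width can be decided in time $O(2^{(1-\delta/2)\nu})$. In particular, CNF-SETH fails.*

**Proof.** Let $k_1$ and $c$ be the constants of Theorem 2.4 for $\delta/2$. Take a formula with $L\le2^{\nu^{1/5}}$ clauses, and put $s=\lceil\nu^{1/4}\rceil$. We may assume that no clause repeats a variable.

First apply Schuler's width reduction [17]. While some clause has more than $s$ literals, branch in two ways: either shorten it to its first $s$ literals, or set those literals to false. A path has at most $L$ steps of the first kind and at most $\nu/s$ of the second. It is determined by the positions of the latter. Thus the formula is satisfiable exactly when one of at most $(L+\nu+1)^{\nu/s}=2^{o(\nu)}$ formulas of width at most $s$ is satisfiable. Those with no clause or with an empty clause are decided directly.

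In each remaining formula, group the variables into $m=\lceil\nu/\ell\rceil$ groups of size $\ell=\lceil\nu^{2/3}\rceil$, padding with unused variables. This gives a CSP with $Q=2^\ell$ and arity $s$. Each clause contributes at most $Q^s=2^{o(\nu)}$ forbidden tuples. Since $s^2=o(\ell)$,

$$m(\log_kQ+cs^2)=(1+o(1))\,\nu/\log k.$$

By (4), we can satisfy (7), with $\delta/2$ in place of $\delta$, while keeping $E\log k=(1+o(1))\nu/(1-\delta/2)$. Theorem 2.4 produces each instance in time $2^{o(\nu)}$. The total time is

$$2^{\left(\frac{1-\delta}{1-\delta/2}+o(1)\right)\nu},$$

and $\frac{1-\delta}{1-\delta/2}<1-\delta/2$. □

We now turn to the algorithm that attains the exponent $E$.

## 3. A branch and bound algorithm for approximating the margin

As in [14], the algorithm branches on a *critical bag*, one whose best pattern has the lowest score. We explore the tree level by level and stop as soon as the ratio $\rho$ is certified.

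### 3.1. Branching scheme

A node is a sequence $S$ of patterns selected from positive bags. Its relaxation is the convex quadratic program

$$\psi_S=\arg\min\big\{\|\psi\|^2:\ \langle\psi,\mathbf x-\mathbf z\rangle\ge2\ \text{ for all }\mathbf x\in S,\ \mathbf z\in\mathbf X^-\big\}.\tag{11}$$

The root is the empty sequence, with $\psi_\emptyset=0$. A node is discarded if (11) is infeasible. Otherwise we choose a bag attaining the minimum in $g(\psi_S)$. For each pattern of that bag, we create a child by appending the pattern to $S$.

### 3.2. Bounding scheme

After level $t\ge1$ has been generated, let $LB_t$ be the largest value of $\mu(\psi_S)$ seen so far. Let $UB_t$ be the largest value of $1/\|\psi_S\|$ on level $t$, or 0 if that level is empty. Then

$$LB_t\le\mu^*\le UB_t.\tag{12}$$

Only the second inequality needs proof, and only when $\mu^*>0$. Scale an optimal $\psi^*$ so that $g(\psi^*)-h(\psi^*)=2$. Its norm is then $1/\mu^*$. Every positive bag has a pattern $\mathbf x$ with $\langle\psi^*,\mathbf x\rangle\ge h(\psi^*)+2$. Selecting such a pattern at each branching gives, on every level, a node for which $\psi^*$ is feasible in (11). This proves (12).

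The algorithm stops when $LB_t>\rho\,UB_t$ and returns the best hyperplane found. By (12), its margin exceeds $\rho\mu^*$. The value of $\mu^*$ is not needed as input.

For Gap-MILD, we answer NO at level $t$ if $UB_t<\gamma$. Otherwise we answer YES if $LB_t>\rho\,UB_t$, and continue if not. Both answers are correct by (12).

## 4. Running time analysis

The size of the tree is controlled by the growth of $\|\psi_S\|$ along a path. A single step may satisfy its new constraint partly by moving the bias. The proof below shows that these movements nearly cancel over the whole path. Put

$$H(\gamma,\rho)=E(\gamma,\rho)+\frac6{\gamma\sqrt{1-\rho}}.$$

By (3), $H\le E+12\sqrt{E/\kappa(\gamma)}$ for $\gamma<1$. Hence $H=(1+o(1))E$ as $E\to\infty$ in either regime.

**Lemma 4.1.** *Let the data lie in a unit ball, and let $0<\gamma\le1$ and $0\le\rho<1$. Let $\psi_0=0,\psi_1,\dots,\psi_t$, with $t\ge1$, be the solutions of (11) along a path from the root. Put $r=\|\psi_t\|$. If $r\le1/\gamma$ and $\mu(\psi_i)\le\rho/r$ for all $i<t$, then $t\le H(\gamma,\rho)$.*

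**Proof.** The tree is unchanged by translations, so place the center of the ball at the origin. Write $\kappa=\kappa(\gamma)$ and $\hat\psi=\psi_t/r$.

Every pattern $\mathbf x$ selected on the path satisfies $\langle\hat\psi,\mathbf x\rangle\ge2/r-1\ge2\gamma-1$. If $\gamma>1/2$, this gives

$$\|\mathbf x-(2\gamma-1)\hat\psi\|^2\le1-(2\gamma-1)^2=\kappa,$$

and in that case we move the origin to $(2\gamma-1)\hat\psi$. For every $\gamma$, the selected patterns now have squared norm at most $\kappa$. The negative patterns have norm at most 2, so $h$ is 2-Lipschitz.

Let $r_i=\|\psi_i\|$ and $h_i=h(\psi_i)$. For $i\le j$, the vector $\psi_i$ is the point of least norm in a convex set containing $\psi_j$. Therefore

$$\|\psi_j-\psi_i\|^2\le r_j^2-r_i^2.\tag{13}$$

In particular, the numbers $\omega_i=1/(1-\rho r_i/r)$ are nondecreasing and at most $1/(1-\rho)$.

Let $\mathbf x$ be the pattern appended at step $i+1$. It belongs to the critical bag of $\psi_i$, so

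$$\langle\psi_i,\mathbf x\rangle\le g(\psi_i)\le h_i+2\rho r_i/r.$$

Also $\langle\psi_{i+1},\mathbf x\rangle\ge h_{i+1}+2$. Thus $y_i=\langle\psi_{i+1}-\psi_i,\mathbf x\rangle$ satisfies

$$\omega_iy_i\ge2+\omega_i(h_{i+1}-h_i).$$

On the other hand, $\omega_iy_i\le1+\omega_i^2y_i^2/4$, and (13) gives $y_i^2\le\kappa(r_{i+1}^2-r_i^2)$. Combining these inequalities and summing over $i$, we obtain

$$t\le\frac\kappa4\sum_{i=0}^{t-1}\omega_i^2(r_{i+1}^2-r_i^2)+\sum_{i=0}^{t-1}\omega_i(h_i-h_{i+1}).\tag{14}$$

Since $1/(1-\rho y/r)$ is nondecreasing in $y$, the first term is at most

$$\frac\kappa4\int_0^r\frac{2y\,dy}{(1-\rho y/r)^2}=\kappa r^2\Phi(\rho)\le E(\gamma,\rho).$$

With $\omega_{-1}=0$, summation by parts rewrites the second term as $\sum_{i<t}(\omega_i-\omega_{i-1})(h_i-h_t)$. By (13),

$$h_i-h_t\le2\sqrt{r^2-r_i^2}\le2r\sqrt{2(1-r_i/r)}\le2\sqrt2\,r/\sqrt{\omega_i}.$$

Moreover, $(\omega_i-\omega_{i-1})/\sqrt{\omega_i}\le2(\sqrt{\omega_i}-\sqrt{\omega_{i-1}})$. The second term of (14) is therefore at most

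$$4\sqrt2\,r\sqrt{\omega_{t-1}}\le\frac6{\gamma\sqrt{1-\rho}}.\qquad\square$$

**Theorem 4.2.** *Let the data lie in a unit ball and have positive bags of size at most $k$, where $k\ge2$. Let $\rho\in[0,1)$ be rational. If $\mu^*>0$, the algorithm of Section 3 returns a hyperplane of margin greater than $\rho\mu^*$ in time $k^{H(\mu^*,\rho)}\,\mathrm{poly}$. It decides Gap-MILD in time $k^{H(\gamma,\rho)}\,\mathrm{poly}$.*

**Proof.** For the first statement, set $\gamma=\mu^*$. In both cases, if the algorithm does not stop at level $t\ge1$, then $UB_t\ge\gamma$ and $LB_t\le\rho\,UB_t$. Lemma 4.1 applies to the path leading to a node that attains $UB_t$, and gives $t\le H$.

Consequently at most $\sum_{t\le H}k^t\le2k^H$ nodes are expanded, and each has at most $n$ children. Each program (11) has polynomial size once repeated constraints are removed, and is solved exactly in polynomial time [13]. The stopping tests compare square roots of rationals, so they are also exact and take polynomial time. □

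The algorithm needs only inner products of patterns, since $\psi_S$ lies in their span. It therefore applies to any kernel with a given rational Gram matrix, with the radius and margin measured in feature space. For disjoint bags, this includes the 2-norm soft margin formulation of [14]. That formulation is (2) with $1/C$ added to the diagonal of the Gram matrix, where $C$ is the penalty parameter [5].

## 5. Concluding remarks

We have strengthened the NP-hardness of multiple instance margin maximization to a quantitative statement about bag size, margin and approximation ratio. Up to lower-order terms, a consistent hyperplane is found at depth $1/(4\gamma^2)$ as $\gamma\to0$. For fixed $\gamma<1$ and $\varepsilon\to0$, a $(1-\varepsilon)$-approximation is found at depth $\kappa(\gamma)/(2\varepsilon\gamma^2)$. Under CNF-SETH, no algorithm improves either exponent by a fixed factor for all large bag sizes, and the same holds at every fixed rational ratio $\rho$.

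The leading constant is shown to be optimal only in the limit of large $k$, and our threshold $k_0$ grows rapidly as $\delta\to0$. For small bags, the lower bound under FPT ≠ W[1] excludes time $2^{o(E)}$ but does not determine the best base of the exponential. Finding that base for bags of size two remains open.
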